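# The Perfect Price Discrimination Market: Short Proofs, and an Auction for the Fixed Supply Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goel and Vazirani showed that perfect price discrimination makes Fisher markets with additively separable, piecewise-linear, concave utilities tractable. The equilibria are captured by a convex program and, for fixed supplies, a combinatorial algorithm finds one in polynomial time. We give short, self-contained proofs of these results.

The main simplification is in the algorithm. For fixed supplies and rational data, and under the original assumptions that every buyer wants some good and every good is scarce, we find an exact equilibrium by an ascending auction with shrinking increments. Each step of the auction changes a single variable, and its analysis rests on one exchange argument. One max-flow computation is needed, at the very end.

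We also derive the convex programming characterization with production, whenever the program has an optimum. An example shows that rationality of equilibria does not extend to production.

## 1 Introduction

The equilibria of a linear Fisher market are the optimal solutions of the Eisenberg-Gale program [5], and they can be found combinatorially in polynomial time [4]. For additively separable, piecewise-linear, concave (plc) utilities, the problem becomes PPAD-complete [2, 18]. Goel and Vazirani [10] restored tractability by adding a middleman, who buys goods at market prices and charges each buyer in proportion to the utility she receives.

Their main result has three parts, and we prove all three. Theorem numbers for [10] refer to the authors' manuscript.

1. The equilibria are exactly the optimal primal and dual solutions of a convex program, provided it has an optimum. This holds even when goods are produced by firms with linear constraints (their Theorems 3 and 33; our Theorems 1 and 11).
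2. Suppose that supplies are fixed, the data are rational, every buyer wants some good and every good is scarce. Then there is a rational equilibrium of polynomial size (their Theorem 6; our Theorem 4).
3. Under the same assumptions, a combinatorial algorithm finds an exact equilibrium in polynomial time (their Theorem 29; our Theorem 10).

Almost all of the difficulty lies in the third part. The proof in [10] uses balanced flows, a parametric min-cut search for tight sets, and the $l_2$ norm of the surplus vector as a potential. Végh [19] gave a second combinatorial route, through the far more general problem of concave generalized flows. It uses fat-path scaling, local linearization of gain functions and reserves of excess at the nodes, followed by a conversion of approximate solutions into exact ones. Recently, Jiang, Li, Sidford and Zhang [13] gave a fast interior point method for approximating such flows.

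Our algorithm is local. A buyer with money left buys something on which her bid exceeds the price. An oversold good is taken back from a buyer whose bid is below the price. A buyer or good that cannot do this raises her bids, or its price, by a factor $\lambda$. When the process stops, we lower all bids slightly, halve $\lambda-1$ and repeat.

The analysis comes down to Lemma 7, which compares two allocations that both go to nearly the highest bidders. It finds a buyer whose bids rose by nearly the largest factor and who lost almost no utility. Used in one direction, the lemma bounds the number of raises. Used in the other, it bounds the final error. The auction needs no augmenting paths, cuts or potential function. No efficiency is lost relative to [10]: apart from one max-flow, our number of arithmetic operations is within their bound on the number of max-flow computations.

Much of the design is borrowed.

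- The auction is a multiplicative form of $\varepsilon$-relaxation and cost scaling, including the order in which nodes are scanned; see Bertsekas and Eckstein [1] and Goldberg and Tarjan [11]. Tseng and Bertsekas [17] extended that method to networks with gains, with a bound polynomial in a constant that depends on the gains.
- Auctions for approximate market equilibria are due to Garg and Kapoor [8], who later used price roll-backs with path auctions for linear utilities [9]. Garg, Husić and Végh [7] handle much broader demands, in time polynomial in the inverse of the error.
- Reading inverse rates as bid multipliers is the viewpoint of pacing equilibria [3].
- Cutting a sorted vector at a gap is a standard device in proximity proofs (see [14]), and rounding by continued fractions is classical [16].
- The proof of Theorem 1 is ordinary Lagrangian duality. The buyer's term in it defines what is known as Gale demand [15, 7].

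What we believe to be new is Lemma 7, and its consequence that this local auction solves the market exactly in polynomial time.

### 1.1 Outline of the paper

Section 2 describes the model. Section 3 treats the convex program and its rationality. The auction is given in Section 4 and analyzed in Section 5, and Section 6 turns it into an exact algorithm. Section 7 deals with production.

## 2 The Market Model

### 2.1 Buyers and segments

There is a set $B$ of $n_B$ buyers and a set $G$ of $n_G$ divisible goods; put $n=n_B+n_G$. Buyer $i$ has money $m_i>0$. Her utility is a sum of non-decreasing plc functions, one for each good, each vanishing at zero.

A linear piece of one of these functions is a *segment*. Segment $e$ has a buyer $i(e)$, a good $j(e)$, a slope $u_e\ge 0$ and a length $l_e\in(0,\infty]$. We regard it as an edge between $i(e)$ and $j(e)$. The number of segments is $z$.

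An *allocation* is a real vector $x$ with $0\le x_e\le l_e$. Segment $e$ is *empty* if $x_e=0$ and *full* if $x_e=l_e$. The utility of buyer $i$ and the amount sold of good $j$ are

$$v_i(x)=\sum_{e:\,i(e)=i}u_ex_e,\qquad x(j)=\sum_{e:\,j(e)=j}x_e .$$

### 2.2 The middleman, rates and bids

The middleman obtains goods at prices $p\ge0$. Buyer $i$ names a *rate* $r_i>0$ and pays him $\beta_i=1/r_i$ per unit of utility. We call $\beta_i$ her *multiplier*. On segment $e$ she therefore pays

$$b_e=\beta_{i(e)}u_e$$

per unit of the good, and we call $b_e$ the *bid* of $e$. The middleman refuses bids below the price. He serves the others in decreasing order of $b_e/p_{j(e)}$ until her money runs out.

Let $\tau_i(r)$ be the sum of $u_el_e$ over her segments with $u_e>0$ and $u_e\ge rp_{j(e)}$. At rate $r$ she receives utility $\min\{rm_i,\tau_i(r)\}$. Since $\tau_i$ is non-increasing, this is maximized at the largest $r$ with $\tau_i(r)\ge rm_i$. That value is her *optimal rate*, as defined in [10].

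The buyers are served at their optimal rates exactly when the following hold.

**(E1)** For each segment $e$: if $x_e<l_e$ then $b_e\le p_{j(e)}$, and if $x_e>0$ then $b_e\ge p_{j(e)}$.

**(E2)** For each buyer $i$: $\beta_iv_i(x)=m_i$.

Indeed, the bundles obeying (E1) at rate $r$ have utilities ranging from the right limit $\tau_i(r+)$ to $\tau_i(r)$. One of them obeys (E2) iff $\tau_i(r+)\le rm_i\le\tau_i(r)$, that is, iff $r$ is the optimal rate.

### 2.3 Supply and equilibrium

The sellers choose a supply vector $y$ from a polyhedron $Y\subseteq\mathbf R^G$. An *equilibrium* is a tuple $(\beta,p,x,y)$ satisfying (E1), (E2) and:

**(E3)** For each good $j$: $x(j)\le y_j$, with equality if $p_j>0$.

**(E4)** The vector $y$ maximizes $p\cdot y$ over $Y$.

In the *basic model* there is one unit of each good, so $Y=\{(1,\dots,1)\}$ and we omit $y$. For this model we assume, as in [10], that the data are rational and that:

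1. every good is scarce: its segments of positive slope have total length greater than 1;
2. every buyer has a segment of positive slope.

## 3 The Convex Program and its Rationality

Consider the following program, in which $x$ ranges over allocations and $y$ over $Y$:

$$\text{maximize}\quad W(x)=\sum_{i\in B}m_i\log v_i(x)\qquad\text{subject to}\quad x(j)\le y_j\quad(j\in G). \tag{1}$$

Its Lagrangian is

$$\Lambda(x,y,p)=\sum_{i\in B}\Big(m_i\log v_i(x)-\sum_{e:\,i(e)=i}p_{j(e)}x_e\Big)+p\cdot y .$$

The dual problem is to minimize $g(p)=\sup_{x,y}\Lambda(x,y,p)$ over $p\ge0$.

**Theorem 1** *Suppose program (1) attains a finite optimum. Then an equilibrium exists. Moreover, $(p,x,y)$ belongs to an equilibrium iff $(x,y)$ is optimal for (1) and $p$ is optimal for its dual.*

**Proof:** Let $(x,y)$ be feasible with all $v_i(x)>0$, and define $\beta$ by (E2). For every $p\ge0$,

$$W(x)\le\Lambda(x,y,p)\le g(p).$$

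The first inequality is tight iff (E3) holds. The second is tight iff each term of $\Lambda$ is maximized separately. For the term $p\cdot y$ this is (E4). A buyer's term is a concave function on a box, with partial derivatives $b_e-p_{j(e)}$, so for the buyers it is (E1). Thus the equilibria are exactly the triples with $W(x)=g(p)$. The theorem follows once we exhibit one of them.

Take $(x,y)$ optimal. The gradient of $W$ at $x$ is $(b_e)$, so $(x,y)$ also maximizes the linear function $\sum_eb_ex_e$ over the feasible polyhedron. LP duality gives $p\ge0$ satisfying (E3) such that $(x,y)$ maximizes $\sum_e(b_e-p_{j(e)})x_e+p\cdot y$ over all allocations and all of $Y$. This is (E1) and (E4). □

From here through Section 6 we work in the basic model. Its feasible region is compact and contains a point with all $v_i(x)>0$, so Theorem 1 applies. Fix an equilibrium $(\beta^*,p^*,x^*)$.

In any equilibrium, a zero price would force a good to be oversold, by (E1) and scarcity. Hence all prices are positive, every good is sold exactly, and segments of slope zero are empty. We may therefore delete those segments and replace infinite lengths by 2, without changing the equilibria. Note that $n_B,n_G\le z$.

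Let $Q$ be the product of the numerators and denominators of all the numbers $u_e$, $l_e$ and $m_i$, and put $D=3zQ^2$.

**Lemma 2** *Each $\beta_i^*$ is a ratio of two positive integers that are at most $D$.*

**Proof:** Call $e$ *tight* if $b^*_e=p^*_{j(e)}$. Let $C$ be the component of $i$ in the graph of tight segments. We compare what the buyers in $C$ pay with what the goods in $C$ cost. A tight segment contributes equally to both, and every other segment is empty or full. So, if $H$ is the set of full segments that are not tight,

$$\sum_{k\in C\cap B}m_k=\sum_{j\in C\cap G}p^*_j+\sum_{e\in H:\,i(e)\in C}\beta^*_{i(e)}u_el_e-\sum_{e\in H:\,j(e)\in C}p^*_{j(e)}l_e .$$

By following a path of tight segments from $i$, we can write each multiplier and price in $C$ as $\beta_i^*$ times a product of factors $u_e^{\pm1}$, over distinct tight segments. Thus each of the at most $3z$ terms on the right is $\beta_i^*$ times a product of input numbers and their reciprocals, with no input used twice. Multiplying such a product by $Q$ gives an integer that is at most $Q^2$. After multiplication by $Q$, the equation therefore reads $A=\beta_i^*A'$, with integers $0<A,A'\le D$. □

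The *greedy sale* at multipliers $\beta$ treats each good $j$ as follows. It fills the segments of $j$ in decreasing order of bid until one unit is sold, and sets $p_j$ to the last bid served. The outcome satisfies (E1).

**Lemma 3** *Given $\beta^*$, equilibrium prices and allocations can be found by a greedy sale and one max-flow computation.*

**Proof:** Let $p_j$ be the lowest bid, under $\beta^*$, of a segment of $j$ with $x^*_e>0$. Then $p_j\ge p_j^*$, and $(\beta^*,p,x^*)$ is again an equilibrium. The segments of $j$ bidding more than $p_j$ have total length less than 1, and those bidding at least $p_j$ have total length at least 1. So $p_j$ is the price found by the greedy sale at $\beta^*$.

Now (E1) determines $x_e$ whenever $b^*_e\ne p_{j(e)}$. On the remaining segments, use the variables $\phi_e=p_{j(e)}x_e=b_e^*x_e$, with capacities $p_{j(e)}l_e$. The conditions $x(j)=1$ and (E2) prescribe the sum of $\phi$ at each good and at each buyer. This is a capacitated transportation problem. It is feasible because of $x^*$, so one max-flow computation solves it. □

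The data of this transportation problem are rationals of polynomial size. Together with Theorem 1, the two lemmas therefore give:

**Theorem 4** *In the basic model there is an equilibrium whose rates, prices and allocation are rational numbers of polynomial size. In particular, (1) is a rational convex program for this model.*

## 4 An Ascending Auction

It remains to compute $\beta^*$. The auction maintains positive multipliers $\beta$, positive prices $p$ and an allocation $x$.

Buyers and goods are both called *nodes*. Buyer $i$ is *unsettled* if $\beta_iv_i(x)<m_i$, and good $j$ is *unsettled* if $x(j)>1$. A segment $e$ between buyer $i$ and good $j$ is

- *open to $i$* if $b_e>p_j$ and $x_e<l_e$;
- *open to $j$* if $b_e<p_j$ and $x_e>0$.

So the open segments are those that violate (E1).

**Algorithm 5** $\mathrm{Auction}(\beta,\lambda)$, for $\lambda>1$.

1. Obtain $p$ and $x$ from the greedy sale at $\beta$. Put the nodes in a list, in any order.
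2. **(Sweep)** For each node $w$, in list order:
   - **(Trade)** While $w$ is unsettled and some segment $e$ is open to $w$, change $x_e$ until $w$ is settled or $e$ is no longer open. A buyer increases $x_e$, and a good decreases it.
   - **(Raise)** If $w$ is still unsettled, multiply its multiplier or price by $\lambda$, move $w$ to the front of the list, and restart Step 2.
3. Return $\beta/\lambda^{4n_B}$.

## 5 Correctness and Termination of the Auction

**Lemma 6** *The following hold throughout Steps 1 and 2, once the greedy sale is made.*

*(a) Every good has $x(j)\ge1$.*

*(b) Every buyer who has been raised has $\beta_iv_i(x)\le\lambda m_i$.*

*(c) If a segment is open to $w$, then its bid and price are within a factor $\lambda$ of each other, and $w$ precedes the segment's other end in the list.*

**Proof:** The amount $x(j)$ starts at 1. It falls only through trades of $j$, and these stop at 1. This gives (a).

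Just after a raise, a buyer spends less than $\lambda m_i$. Until her next raise, her spending grows only through her own trades, and these stop at $m_i$. This gives (b).

For (c), no segment is open initially, and a trade opens none. A raise of $w$ matters only for segments $e$ at $w$, and none of these is open to $w$ just before it. Let $\gamma$ be the value, just before the raise, of $b_e/p_{j(e)}$ if $w$ is a buyer and of $p_{j(e)}/b_e$ if $w$ is a good. The raise changes this ratio to $\lambda\gamma$.

If $e$ is now open to $w$, then $\gamma\le1$. Hence $1<\lambda\gamma\le\lambda$, and $w$ is first in the list, as required. If $e$ were now open to its other end, it would already have been open with $\gamma<1/\lambda$, contrary to (c). □

For $\mu\ge1$, call a pair $(\beta,x)$ *$\mu$-greedy* if any two segments $e,f$ of the same good satisfy

$$x_e<l_e\ \text{ and }\ x_f>0\quad\Longrightarrow\quad b_e\le\mu b_f .$$

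By (E1), the pair $(\beta^*,x^*)$ is $\mu$-greedy for every $\mu\ge 1$. The auction's pair is always $\lambda^2$-greedy, since Lemma 6(c) gives $b_e\le\lambda p_j\le\lambda^2b_f$.

The next lemma is the key step. It involves neither prices nor budgets.

**Lemma 7** *Let $(\beta,x)$ and $(\beta',x')$ be $\mu$-greedy, with $x(j)\ge x'(j)$ for every good $j$. Put $\rho_i=\beta_i/\beta'_i$. Then some buyer $i$ satisfies*

$$v_i(x')\le\mu\,v_i(x)\qquad\text{and}\qquad\max_{k\in B}\rho_k\le\mu^{2n_B-2}\rho_i .$$

**Proof:** Sort the buyers by decreasing $\rho_i$. Let $S$ consist of those before the first drop by a factor greater than $\mu^2$, with $S=B$ if there is no such drop. Every buyer in $S$ satisfies the second inequality.

Since $x(j)\ge x'(j)$, we can turn $x'$ into $x$ by adding goods and making transfers. Each transfer moves some amount of a good from a segment $e$ with $x_e<x'_e$ to a segment $f$ of the same good with $x_f>x'_f$. For such a pair,

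- $x_e<l_e$ and $x_f>0$, so $b_e\le\mu b_f$;
- $x'_f<l_f$ and $x'_e>0$, so $b'_f\le\mu b'_e$.

Therefore

$$\rho_{i(e)}=\frac{b_e}{b'_e}\le\mu^2\,\frac{b_f}{b'_f}=\mu^2\rho_{i(f)},$$

and so no transfer leaves $S$. Each portion of a good held by $S$ in $x'$ is thus still held by $S$ in $x$, on a segment whose bid under $\beta$ is at least $1/\mu$ times as large. Summing over these portions,

$$\sum_{i\in S}\beta_iv_i(x')\le\mu\sum_{i\in S}\beta_iv_i(x).$$

Hence some buyer in $S$ satisfies the first inequality. □

**Lemma 8** *Suppose the input $\beta^0$ of the auction satisfies $\lambda^{-k}\beta^*\le\beta^0\le\beta^*$. Then each node is raised at most $k+4n_B$ times, and the output $\beta^1$ satisfies $\lambda^{-8n_B}\beta^*\le\beta^1\le\beta^*$.*

**Proof:** *Buyers.* At any moment, Lemma 6(a) lets us apply Lemma 7 with $\mu=\lambda^2$ to the current pair $(\beta,x)$ and to $(\beta',x')=(\beta^*,x^*)$. Let $i$ be the buyer it provides. If she has not been raised, then $\rho_i\le1$. Otherwise, by (E2) and Lemma 6(b),

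$$\rho_im_i=\beta_iv_i(x^*)\le\lambda^2\beta_iv_i(x)\le\lambda^3m_i .$$

In both cases $\rho_i\le\lambda^3$, and hence

$$\beta\le\lambda^{4n_B-1}\beta^*. \tag{2}$$

So each buyer is raised at most $k+4n_B-1$ times.

*Goods.* Let $x^0,p^0,b^0$ be the allocation, prices and bids of Step 1. Just before a raise of good $j$ we have $x(j)>1=x^0(j)$, so some segment $e$ of $j$ has $x_e>x^0_e$. It was not full initially, so $b^0_e\le p^0_j$. It is now neither empty nor open to $j$, so $p_j\le b_e$. Hence $p_j/p^0_j\le b_e/b^0_e$. In other words, $j$ has so far been raised no more often than buyer $i(e)$. So each good is raised at most $k+4n_B$ times.

*Output.* A sweep makes at most one trade on each segment, so the auction terminates. By Lemma 6(c), a trade affects only the trading node and a later one. The last sweep has no raise, and therefore leaves every node settled. At that point $x(j)=1$ for all $j$ and $\beta_iv_i(x)\ge m_i$ for all $i$.

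We may now apply Lemma 7 with the two pairs exchanged. The buyer $i$ it provides satisfies

$$\frac{m_i}{\beta_i}\le v_i(x)\le\lambda^2v_i(x^*)=\lambda^2\,\frac{m_i}{\beta_i^*}.$$

Thus $\beta^*_i/\beta_i\le\lambda^2$, and hence $\beta^*\le\lambda^{4n_B-2}\beta$. Together with (2), this gives both bounds on $\beta^1=\beta/\lambda^{4n_B}$. □

## 6 An Exact Equilibrium in Polynomial Time

We use a classical fact about continued fractions [16, Chapter 6]. Given a rational $\alpha$, at most one fraction with denominator at most $D$ lies at distance less than $1/(2D^2)$ from $\alpha$. If there is one, it is a convergent of $\alpha$, and $O(\log D)$ steps of Euclid's algorithm find it.

Let $T$ be the least integer with $2^T>16n_BD^3$, so that $T=O(\log D)$. Put $\lambda_t=1+2^{-t}$.

**Algorithm 9**

1. Set $\beta_i\leftarrow1/D$ for every buyer $i$.
2. For $t=0,1,\dots,T$, set $\beta\leftarrow\mathrm{Auction}(\beta,\lambda_t)$.
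3. Replace each $\beta_i$ by the fraction with denominator at most $D$ at distance less than $1/(2D^2)$ from it.
4. Compute prices and an allocation as in Lemma 3.

Let $U,L,M\ge2$ bound the numerators and denominators of the slopes, lengths and budgets, respectively. Then $\log D=O(z\log(UL)+n_B\log M)$.

**Theorem 10** *In the basic model, Algorithm 9 finds an exact equilibrium using one max-flow computation and*

$$O\big(n\,n_B\,z\,(z\log(UL)+n_B\log M)\big)$$

*further arithmetic operations and comparisons. All numbers computed have polynomial size.*

**Proof:** *Correctness.* By Lemma 2 we have $1/D\le\beta_i^*\le D$. So Lemma 8 applies to the first auction with $k=2\log_2D$. Since $\lambda_{t-1}\le\lambda_t^2$, it applies inductively to every later auction with $k=16n_B$. After the last one,

$$0\le\beta^*_i-\beta_i\le D\,(1-\lambda_T^{-8n_B})\le 8n_BD\,2^{-T}<\frac1{2D^2}.$$

By Lemma 2, Step 3 produces $\beta^*$. By Lemma 3, Step 4 produces an equilibrium.

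*Operations.* By Lemma 8 there are at most $n(2\log_2D+4n_B+20n_BT)$ raises in all. Every sweep ends with a raise or ends an auction, so there are $O(n\,n_B\log D)$ sweeps. A sweep inspects each segment at most once from each end. It therefore takes $O(z)$ operations, if the totals $v_i(x)$ and $x(j)$ are maintained.

A greedy sale takes $O(n_Bz)$ operations, since for each good it merges at most $n_B$ lists that are already sorted by slope. Step 3 takes $O(n_B\log D)$ operations. The total is $O(n\,n_Bz\log D)$.

*Sizes.* In Step 2, each multiplier is $1/D$ times a product of polynomially many factors $\lambda_t^{\pm1}$, and each price is a slope times such a number. So these have polynomial size.

At the start of an auction, $Q$ is a common denominator of the entries of $x$. A trade sets one entry $x_e$ to $0$, to $l_e$, or to the solution of one of the equations $x(j)=1$ and $v_i(x)=m_i/\beta_i$. Multiplying the old common denominator by $Q$ and by the numerator of $\beta_{i(e)}$ gives a new one. There are polynomially many trades, and $0\le x_e\le l_e$ throughout, so $x$ also has polynomial size. □

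For comparison, the bound in [10] is $O(n_B^2z^2(\log n+n\log U+n\log L+\log M))$ max-flow computations. Since $n\le2z$, the operation count of Theorem 10 is within this expression.

## 7 The Model with Production

In the production model of [10], each firm $h$ chooses a vector $y_h\in\mathbf R^G$ of net sales so as to maximize its profit $p\cdot y_h$. The choice is subject to linear constraints, which may involve auxiliary variables. This covers endowments, labor and piecewise-linear non-increasing returns to scale. After the auxiliary variables are projected out, the firm's options form a polyhedron $Y_h$.

An equilibrium consists of profit-maximizing plans $y_h$, together with $\beta,p,x$ satisfying (E1)–(E3) for $y=\sum_hy_h$. The corresponding program, over allocations $x$ and plans $y_h\in Y_h$, is

$$\text{maximize}\quad\sum_{i\in B}m_i\log v_i(x)\qquad\text{subject to}\quad x(j)\le\sum_hy_{hj}\quad(j\in G). \tag{3}$$

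**Theorem 11** *Suppose program (3) attains a finite optimum. Then the equilibrium prices are exactly its optimal dual solutions. The equilibrium allocations and production plans are exactly its optimal primal solutions.*

**Proof:** Apply Theorem 1 to the polyhedron $Y=\sum_hY_h$. Programs (1) and (3) then have the same dual function, and their feasible solutions correspond under $y=\sum_hy_h$. Finally, $\sum_hy_h$ maximizes $p\cdot y$ over $Y$ iff each $y_h$ maximizes $p\cdot y_h$ over $Y_h$. □

Theorem 35 of [10], whose proof is omitted there, asserts that (3) is also a rational convex program. This fails in general. The following example is adapted from a known one for Kelly's network market; see [6, 12].

Take three goods and three buyers, each with one dollar. Buyer $i$ has linear utility for good $i$ and no utility for the others. A single firm can supply any $y\ge0$ with $y_1+y_2\le1$ and $y_1+y_3\le2$. Program (3) reduces to maximizing $y_1(1-y_1)(2-y_1)$ on $[0,1]$. The unique maximizer is $y_1=1-1/\sqrt3$, which is irrational.

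## 8 Discussion

In this market the buyers pay more than the sellers receive, so money is not conserved along segments. Lemma 7 sidesteps this by tracking the goods, which are conserved, and by valuing both allocations at the same bids. As a result its error term depends only on $\mu$ and $n_B$, and not on the slopes or lengths. This is why each auction after the first needs only $O(n_B)$ raises per node.

We have not treated the extension in [10] to buyers who have utility for money. Since Lemma 7 does not involve budgets, it may be useful there too. The number of auctions in Algorithm 9 depends on the bit length of the data, and we do not know whether a comparably simple algorithm is strongly polynomial.
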